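\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}

\title{Two-process extractors: low entropy rates for unequal lengths\\ and nearly optimal output for equal lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
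\maketitle

\begin{abstract}
Sandfuchs, Ferradini and Renner showed how to extract randomness from strings $X$ and $Y$ that are produced by causally independent processes acting on an entangled state. For lengths $n_1,n_2\le n$ and min-entropies $k_1,k_2$, their extractor requires $k_1+k_2>\max(n_1,n_2)$ and outputs about half of the surplus. We show that error $\eps$ is achievable as soon as $k_1$, $k_2$ and $k_1+k_2-\min(n_1,n_2)$ exceed a polylogarithm of $n/\eps$. For strings of very different lengths, both entropy rates may therefore tend to zero. For equal lengths we do not lower the threshold, but above it we extract all but polylogarithmically many bits of the entropy of $X$, even if $Y$ is made public. Our extractors run in time quasi-polynomial in $n/\eps$, and in polynomial time for inverse-polynomial error and entropies $n^{\Omega(1)}$. As an application, the extraction step of device-independent randomness amplification works for quantum Santha--Vazirani sources of every bias below $1/2$.
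\end{abstract}

\section{Introduction}

Suppose that one laboratory has recorded a long string $X$ of measurement results and that a second, distant laboratory contributes a string $Y$, which may be much shorter. Neither apparatus is good, so each string carries little entropy per bit. The laboratories cannot signal to each other during the measurements, but their devices may share entanglement. We would like a fixed function that turns $X$ and $Y$ into uniform bits and wastes little entropy.

Sandfuchs, Ferradini and Renner \cite{SFR} call such a function a \emph{two-process extractor}. Let the strings have lengths $n_1,n_2$ and min-entropies $k_1,k_2$, and pad them to the common length $n=\max(n_1,n_2)$. The main theorem of that work \cite[Theorem 5.5]{SFR} shows that the construction of Dodis et al.\ \cite{DEOR} extracts
\begin{equation}\label{eq:old}
 m=\tfrac12(k_1+k_2-n)-\log\tfrac1{2\eps}
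\end{equation}
bits with error $\eps$. The extractor is strong in $Y$, meaning that the output remains random when $Y$ is published. In \eqref{eq:old}, one of the entropy rates $k_i/n_i$ must exceed $1/2$. The authors ask how far the entropy requirement can be lowered, and point out that a sublinear requirement would allow randomness amplification at arbitrary bias.

Our main result (Theorem~\ref{thm:main}) gives two-process extractors, strong in $Y$, with output length
\begin{align}
 m&=k_1-\lambda &&\text{if } k_1+k_2\ge n_1+\lambda, \label{eq:newa}\\
 m&=k_1+k_2-n_2-\lambda &&\text{if } k_2\ge\lambda, \label{eq:newb}
\end{align}
where $\lambda=O(\log^{37}(n/\eps))$. The threshold is thus set by the shorter string. Here are three examples with $\eps=1/n$.
\begin{enumerate}
\item For $n_2=\sqrt{n}$, $k_1=n^{2/3}$ and $k_2=\lambda$, we extract $(1-o(1))k_1$ bits in polynomial time, although both entropy rates tend to zero.
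\item For $n_2=\lambda^2$, $k_1=2\lambda^2$ and $k_2=\lambda$, both entropies are polylogarithmic in $n$ and both rates tend to zero. We extract $\lambda^2$ bits in quasi-polynomial time.
\item For $n_1=n_2=n$ and $k_1=k_2=0.51n$, we extract $0.51n-o(n)$ bits in polynomial time, which is optimal to first order. The bound \eqref{eq:old} gives $0.01n$, and the improvement conjectured in \cite[Remark 5.6]{SFR} would give $0.02n$.
\end{enumerate}
The result has two limitations. For $n_1=n_2$ we still need $k_1+k_2>n$. Moreover, our running time grows with $1/\eps$ and the gain is only asymptotic, whereas the extractor of \cite{SFR} is practical even for exponentially small error.

The construction follows the outline of Chattopadhyay and Zuckerman \cite{CZ}. We derive many seeds from one string, most of which are good, and use them to hold an election among candidate outputs. The classical analysis conditions on which seeds are good. An entangled state, however, can be a superposition of components in which different seeds are bad, and these components interfere. We deal with this in two steps. First, we compute each vote with a long inner product, which suppresses the interference (Proposition~\ref{prop:key}). Second, we choose a voting rule under which no candidate can win much more often than it should, whether its seed is good or not (Lemma~\ref{lem:sieve}).

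Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} puts the model into a symmetric form. Section~\ref{sec:break} constructs the votes and the candidate outputs. Section~\ref{sec:elect} analyses the election and proves the main theorem. We compare with earlier work in Section~\ref{sec:prior}, treat randomness amplification in Section~\ref{sec:dira}, and list open problems in Section~\ref{sec:concl}.

\section{Preliminaries and notation}\label{sec:prelim}

All spaces are finite-dimensional. States may be sub-normalized, and channels and instruments may decrease the trace. We write $\omega$ for a maximally mixed state, $\log$ for the binary logarithm, $[D]=\{1,\dots,D\}$, and $\av{O}_u=\langle u|O|u\rangle$. Averages $\E$ are uniform.

For a cq state $\rho_{GB}=\sum_z|z\rangle\langle z|\otimes\rho_z$, we call the $\rho_z$ its conditional operators. The min-entropy satisfies \cite{KRS}
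\begin{equation}\label{eq:hmin}
 2^{-H_{\min}(G|B)}=\min\{\tr\sigma:\rho_z\le\sigma\text{ for all }z\}
 =\max_{\text{POVM }\{M_z\}}\sum_z\tr[M_z\rho_z].
\end{equation}
By the first formula, a channel on $B$ cannot decrease the entropy, and adding $l$ classical bits to $B$ decreases it by at most $l$.

The Bures distance $\cB(\rho,\sigma)$ is the least Euclidean distance between purifications of $\rho$ and $\sigma$. It is a metric, it does not increase under channels, and its square is additive over direct sums. It also satisfies
\begin{equation}\label{eq:bures}
 \cB(\rho,\sigma)^2\le\|\rho-\sigma\|_1\le2\cB(\rho,\sigma).
\end{equation}
By Uhlmann's theorem, two given purifications in the same space can be brought to distance $\cB(\rho,\sigma)$ by applying a unitary to the purifying system of one of them.

A function $f$ is a \emph{$(k,\zeta)$ seeded extractor} if $\E_z\|\rho_{f(G,z)B}-\omega\otimes\rho_B\|_1\le\zeta$ whenever $H_{\min}(G|B)\ge k$.

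\begin{lemma}[{Trevisan's extractor is quantum-proof \cite[Section 5]{DPVR}}]\label{lem:trev}
Consider inputs of at most $n$ bits.
\begin{enumerate}
\item[(i)] For all $m\le n$ and $0<\zeta\le1/2$, there is an $(m+O(\log(n/\zeta)),\zeta)$ seeded extractor with $m$ output bits and seed length $O(\log^2(n/\zeta)\log n)$.
\item[(ii)] For constants $0<\gamma<1$ and $c>0$ and large $n$, there is an $(n^\gamma,n^{-c})$ seeded extractor with $\lfloor n^{\gamma/2}\rfloor$ output bits and seed length $O(\log n)$.
\end{enumerate}
\end{lemma}

With the Reed--Solomon--Hadamard code as the underlying code, these functions run in time $\mathrm{poly}(n,\log(1/\zeta))$. The statements in \cite{DPVR} concern normalized states. They extend to sub-normalized states at the cost of one bit of entropy: pad the input, and add a flagged component in which it is uniform.

We need a variant whose output may be shifted by a string correlated with the source. It is proved in Appendix~\ref{app}.

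\begin{lemma}\label{lem:shift}
For all $n\ge2$ and $0<\xi\le1/2$, there are $d=O(\log^2(n/\xi)\log^2n)$ and functions $\sE_m$, for $m\le n$, with $d$-bit seeds and $m$-bit outputs, such that the following holds. If $G$ and $\Phi$ are classical, $G$ has at most $n$ bits, $\Phi$ has $m$ bits, and $H_{\min}(G|B)\ge m+d$, then
\[
 \E_z\|\rho_{(\sE_m(G,z)\oplus\Phi)B}-\omega\otimes\rho_B\|_1\le\xi^2 .
\]
The functions run in time $\mathrm{poly}(n,\log(1/\xi))$.
\end{lemma}

Finally, we use Bonferroni's inequality. For integers $M\ge0$ and $l\ge1$,
\begin{equation}\label{eq:bonf}
 \Bigl|\ind{M=0}-\sum_{i<l}(-1)^i\binom Mi\Bigr|\le\binom Ml .
\end{equation}

\section{Two-process extractors}\label{sec:model}

\begin{definition}[{\cite[Definition 3.2]{SFR}}]
A function $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ is a \emph{$(k_1,k_2,\eps)$ two-process extractor strong in $Y$} if the following holds. Whenever a pure state $\rho_{AB}$ and instruments $\mathcal M_{XS|A}$, $\mathcal N_{YT|B}$ satisfy
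\[
 H_{\min}(X|SB)_{\mathcal M[\rho]}\ge k_1\quad\text{and}\quad H_{\min}(Y|A)_{\mathcal N[\rho]}\ge k_2,
\]
the string $Z=\Ext(X,Y)$ computed from $(\mathcal M\otimes\mathcal N)[\rho]$ satisfies $\frac12\|\rho_{ZYST}-\omega\otimes\rho_{YST}\|_1\le\eps$.
\end{definition}

We work with a purified version of this setting. A \emph{configuration} consists of Alice's space $A$ with a projective measurement $X$, and Bob's space $B$ with a projective measurement $Y$. Functions of $(x,y)$ are then commuting operators on $A\otimes B$, and indicators are projectors.

For a vector $u\in A\otimes B$, let $H_X(u)$ be the min-entropy of $X$ given all of $B$, and let $H_Y(u)$ be that of $Y$ given all of $A$. We do not normalize $u$. The last expression in \eqref{eq:hmin} is a maximum of positive quadratic forms in $u$, so
\begin{equation}\label{eq:seminorm}
 u\mapsto2^{-H_X(u)/2}\quad\text{is a seminorm.}
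\end{equation}

\begin{definition}
A \emph{test} of a party is a family of operators $0\le\Lambda_z\le\mathbf 1$, for $z\in\{0,1\}^m$, that act on its space and commute with its measurement. For an $m$-bit function $Z$ of $(x,y)$, put
\[
 \Theta_Z=\sum_z\ind{Z=z}\Lambda_z-\E_z\Lambda_z .
\]
We say that $Z$ is \emph{$\eps$-hidden} from the party in $u$ if $|\av{\Theta_Z}_u|\le\eps$ for all its tests.
\end{definition}

The operator $\Theta_Z$ is Hermitian, has norm at most one, and commutes with all functions of $(x,y)$.

\begin{lemma}\label{lem:reduce}
Suppose that $\Ext(X,Y)$ is $\eps$-hidden from Bob in every vector $v$, of every configuration, with $\|v\|\le1$, $H_X(v)\ge k_1$ and $H_Y(v)\ge k_2$. Then $\Ext$ is a $(k_1,k_2,\eps)$ two-process extractor strong in $Y$.
\end{lemma}
\begin{proof}
Let $K_x:A\to SA'$ and $L_y:B\to TB'$ be Stinespring dilations of the components of $\mathcal M$ and $\mathcal N$. Then $K=\sum_x\ket x\otimes K_x$ and $L=\sum_y\ket y\otimes L_y$ are contractions. Put $v=(K\otimes L)\ket\rho$, and give $XA'$ to Alice and $SYTB'$ to Bob.

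Bob's conditional operators for $X$ arise from those of $\mathcal M[\rho]$ by a channel on $SB$. Alice's conditional operators for $Y$ arise from those of $\tr_T\mathcal N[\rho]$ by a channel on $A$. Hence $H_X(v)\ge k_1$ and $H_Y(v)\ge k_2$. The operator $\rho_{ZYST}-\omega\otimes\rho_{YST}$ is traceless and block-diagonal in $Z$ and $Y$. Half its trace norm therefore equals $\av{\Theta_Z}_v$ for some test of Bob.
\end{proof}

The next lemma replaces the entropy condition on $Y$ by membership in a subspace. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:proj}
Let $H_Y(v)\ge k$ and $\theta>0$. There is a projector $P$ on $B$ such that $\|v-Pv\|\le\theta$ and $\|P\,\ind{Y=y}P\|\le2^{-k}/\theta^2$ for all $y$.
\end{lemma}

\begin{remark}[Low-rank functions fail]\label{rem:rank}
Let $F$ be a one-bit function on $n+n$ bits, and let $v$ be the uniform superposition over its larger level set. Truncate $v$ to its $\varrho$ largest Schmidt coefficients. This can be done by a rank-$\varrho$ projector $\Pi$ on either side. All conditional operators are then at most $2^{1-n}\Pi$, so both entropies are at least $n-1-\log\varrho$. If the indicator matrix of the level set is close to rank $\varrho$ in relative Frobenius norm, then $F$ is almost constant on the truncated vector. A two-process extractor therefore cannot be approximated by a short communication protocol. This is why our votes use a long inner product.
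\end{remark}

\section{Breaking correlations}\label{sec:break}

\subsection{Announcements and secrets}

Following Boddu, Jain and Kapshikar \cite{BJK}, we analyse alternating extraction \cite{DP} as a conversation between Alice and Bob. The conversation takes place only in the proof.

A \emph{string of Alice} is a function of $x$ and of her copy of the transcript. She \emph{announces} such a string $G$ through the isometry
\[
 u\mapsto\sum_z\ind{G=z}u\otimes\ket z\ket z,
\]
which adds one copy of the value to each party's transcript. Announcements preserve the expectation of every operator that commutes with $X$ and $Y$.

We call $G$ a \emph{$\beta$-secret} if $\cB(\rho_{GB},\omega\otimes\rho_B)\le\beta$, where $B$ includes Bob's transcript. We say that $G$ has \emph{$\beta$-smooth entropy $k$} in $u$ if $H_{\min}(G|B)\ge k$ in some vector $u'$ with $\|u'\|\le1$ and $\|u-u'\|\le\beta$. These definitions, and the next lemma, also apply with the parties exchanged. The lemma is a version of \cite[Lemmas 1 and 2]{BJK}.

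\begin{lemma}\label{lem:rules}
Let $\|u\|\le1$, and let $d$ and $\sE_m$ be as in Lemma~\ref{lem:shift}.
\begin{enumerate}
\item[(i)] If Alice announces $l$ bits, her strings lose at most $l$ bits of (smooth) entropy. Bob's strings keep their (smooth) entropy and their secrecy.
\item[(ii)] A $\beta$-secret of length $l$ has $\beta$-smooth entropy $l$.
\item[(iii)] Let $R$ be a $d$-bit $\beta$-secret of Bob. Let $G$ and $\Phi$ be strings of Alice, of lengths at most $n$ and exactly $m$, where $G$ has $\beta$-smooth entropy $m+d$. After Bob announces $R$, the string $\sE_m(G,R)\oplus\Phi$ is a $(4\beta+\xi)$-secret of Alice.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The announcement adds $l$ classical bits to Bob's side information and applies a channel to Alice's side information. It preserves distances between vectors, which gives the smooth statements.

(ii) Let $G$ be the secret, held by Alice. The vectors $\ind{G=z}u$ and $2^{-l/2}u$ purify $\rho_z$ and $2^{-l}\rho_B$. By Uhlmann's theorem there are unitaries $L_z$ on her space with
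\begin{equation}\label{eq:uhl}
 \sum_z\bigl\|\ind{G=z}u-2^{-l/2}L_zu\bigr\|^2\le\beta^2 .
\end{equation}
So $u'=2^{-l/2}\sum_z\ind{G=z}L_zu$ is within $\beta$ of $u$. Its conditional operators are at most $2^{-l}\rho_B$, which gives both the entropy bound and $\|u'\|\le1$.

(iii) Take unitaries $L_z$ on Bob's space that satisfy \eqref{eq:uhl} for $R$, and let $u'$ witness the smooth entropy of $G$. The vector after the announcement is within $2\beta$ of
\[
 \tilde u=2^{-d/2}\sum_zL_zu'\otimes\ket z\ket z .
\]
In $\tilde u$, the seed is drawn independently of $u'$, and Bob applies a unitary that depends on it. By Lemma~\ref{lem:shift} and \eqref{eq:bures}, the output is a $\xi$-secret in $\tilde u$. Returning to the true vector moves each of the two states in the definition of secrecy by at most $2\beta$.
\end{proof}

We refer to an application of (iii) as \emph{passing} from the old secret to the new one. By (i), the party that does not hold the secret can make announcements without harming it.

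\subsection{Votes and candidate outputs}

Fix $n=\max(n_1,n_2)$ and $0<\eps\le1/2$, and put $\delta=(\eps/n)^{100}$. Choose an integer $s=O(\log^3(n/\eps))$ that is at least $\log(1/\delta)$ and at least the seed length in Lemma~\ref{lem:trev}(i) for error $\delta/n$. Define
\begin{gather*}
 D=2^s,\qquad \nu_0=\lceil\ln(16/\eps)\rceil,\qquad r=32\nu_0,\qquad t=20r^2s^2,\qquad a=8s,\\
 \eta=2^{-4t},\qquad \xi=5^{-4a-4}\eta,\qquad \ell=(t+2)d,\qquad w=10at\ell,
\end{gather*}
where $d$ is given by Lemma~\ref{lem:shift} for this $\xi$. Then $t=O(\log^8(n/\eps))$, $d=O(\log^{18}(n/\eps))$ and $w=O(\log^{37}(n/\eps))$.

Until Theorem~\ref{thm:main}, we assume that the integers $k_1\le n_1$ and $k_2\le n_2$ satisfy
\begin{equation}\label{eq:standing}
 k_2\ge10w\quad\text{and}\quad k_1+k_2\ge n_2+10w .
\end{equation}
In particular, $10w\le k_1\le n$. We treat two variants together.
\begin{itemize}
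\item In variant A, the output is extracted from $x$, its length is $m\le k_1+k_2-n_2-10w$, and the \emph{observer} is Bob.
\item In variant B, the output is extracted from $y$, its length is $m\le k_2-10w$, and the observer is Alice.
\end{itemize}
Let $\kappa=n_2-k_2+5w$, and let $\bar y$ be the first $\kappa$ bits of $y$. Let $\mathrm{Samp}$ be a $(k_1/2,\delta/n)$ seeded extractor with seed set $[D]$ and $d$ output bits, as provided by Lemma~\ref{lem:trev}(i). Write $X_i=\mathrm{Samp}(x,i)$.

We use two kinds of \emph{labels}, each of which has an \emph{owner} in $[D]$. For $b,c\in[D]$ and $e\in[s]$, there is a voting label $(b,c,e,1)$ owned by $b$ and a voting label $(b,c,e,2)$ owned by $c$. For $b\in[D]$, there is an output label $(b)$ owned by $b$. Encode each label by a $4s$-bit name followed by its complement. Labels are then $a$-bit strings, and any two distinct labels $\alpha,\alpha'$ have a position $h$ with $\alpha_h=1$ and $\alpha'_h=0$.

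The recursion below is a variant of the flip-flop correlation breakers of \cite{Cohen,CGL}.

\begin{definition}\label{def:bits}
For a label $\alpha$ with owner $i$, let $R_0=\sE_d(y,X_i)$. For $h=1,\dots,a$, let $Q_h=\sE_\ell(x,R_{h-1})$, let $Q_h'$ be its first $d$ bits, and put
\[
 R_h'=\sE_d(y,Q_h'),\qquad
 R_h=\begin{cases}R_h'&\text{if }\alpha_h=0,\\ \sE_d\bigl(y,\sE_d(Q_h,R_h')\bigr)&\text{if }\alpha_h=1.\end{cases}
\]
Write $R^\alpha=R_a$. The \emph{vote} of a voting label $\alpha$ is the inner product
\[
 Z^\alpha=\sE_\kappa(x,R^\alpha)\cdot\bar y \pmod 2 .
\]
For $b\in[D]$, put $G_b=\sE_d(x,R^{(b)})$. The \emph{candidate output} of $b$ is
\[
 W_b=\sE_m\bigl(x,\sE_d(y,G_b)\bigr)\ \text{ in variant A},\qquad W_b=\sE_m(y,G_b)\ \text{ in variant B}.
\]
\end{definition}

For the analysis, fix a configuration, a test of the observer, and a projector $P$ on $B$ with
\begin{equation}\label{eq:P}
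 \|P\,\ind{Y=y}P\|\le2^{w-k_2}\quad\text{for all }y .
\end{equation}
Let $\cV(k)$ be the set of vectors $u$ with $Pu=u$, $\|u\|\le1$ and $H_X(u)\ge k$. If $Pu=u$, then Alice's conditional operators for $Y$ are at most $2^{w-k_2}\rho_A$. So $H_Y(u)\ge k_2-w$ on $\cV(k)$. We call $u$ \emph{good for $i$} if $H_{\min}(X_i|B)\ge d$ in $u$.

\begin{lemma}\label{lem:schedule}
Let $u\in\cV(k_1-3w)$ be good for the owner of a label $\alpha$, and consider fewer than $t$ other labels. There is a conversation of at most $7at\ell$ bits after which $R^\alpha$ is a $5^{4a}\xi$-secret of Bob, and $R^{\alpha'}$ is public for each of the other labels $\alpha'$.
\end{lemma}
\begin{proof}
Strings mentioned without a label belong to $\alpha$. Say that $\alpha'$ is \emph{ahead after round $h$} if $\alpha_{h'}=1$ and $\alpha'_{h'}=0$ for some $h'\le h$. We maintain the following invariant after round $h$:
\begin{quote}
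$R_h$ is a secret of Bob. For every other label, Bob can compute its $R_h$, and that string is public if the label is ahead.
\end{quote}
All other labels are ahead after round $a$, so the invariant is what we need.

\emph{Round $0$.} Let $i$ own $\alpha$. Bob's conditional operators for $X_i$ are at most $2^{-d}\tau$ for some state $\tau$, and we may take $\tau=P\tau P$. Let $\psi$ purify $\tau$ on a system $A_0$. Then $H_{\min}(Y|A_0)_\psi\ge k_2-w\ge2d$. The operator inequalities imply that
\[
 \ind{X_i=z}u=2^{-d/2}L_z\psi
\]
for some contractions $L_z:A_0\to A$. Alice announces $X_i$. Her system is now obtained from $A_0$ and an independent uniform seed by a channel. By Lemma~\ref{lem:shift} and \eqref{eq:bures}, $R_0$ is a $\xi$-secret of Bob. Alice then announces $X_{i'}$ for the owners $i'$ of the other labels.

\emph{Round $h\ge1$.} In steps 1 and 2, ``ahead'' refers to round $h-1$.
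\begin{enumerate}
\item Alice announces $Q_h$ for the labels that are ahead. We pass from $R_{h-1}$ to $Q_h$, which becomes her secret.
\item Bob announces $R_{h-1}$ for all other labels. He also announces $R_h$ for those that are ahead, computing it from $y$ and their public $Q_h$. Alice can now compute $Q_h$ for every label. We pass from the secret $Q_h'$ to $R_h'$.
\item This step is performed only if $\alpha_h=1$. Alice announces $Q_h'$ for all other labels. She has announced at most $td$ bits since the end of step 1. By Lemma~\ref{lem:rules}(i) and (ii), $Q_h$ still has smooth entropy $\ell-td=2d$, with smoothing parameter at most the current secrecy error. We pass from $R_h'$ to $\sE_d(Q_h,R_h')$. Bob announces $R_h'$ for all other labels, which makes their $R_h$ public whenever $\alpha_h'=0$. We then pass to $R_h$.
\item Alice announces $Q_h$ for all other labels.
\end{enumerate}
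Apart from the passes, each announcement is made by the party that does not hold the current secret. The invariant is therefore restored.

A round uses at most $2t\ell+4td\le6t\ell$ bits, so the total is at most $7at\ell\le w$. Hence $X$ and $Y$ keep entropy at least $k_1-4w$ and $k_2-2w$. Both numbers exceed $\ell+d$, as the passes require. There are at most $4a$ passes, and each multiplies the error bound by at most $5$.
\end{proof}

For a set $\cL$ of voting labels, let $\chi_\cL=\prod_{\alpha\in\cL}(-1)^{Z^\alpha}$. The following is the main result of this section.

\begin{proposition}\label{prop:key}
Let $u\in\cV(k_1-3w)$ be good for $i$, and let $\cL$ be a set of fewer than $t$ voting labels.
\begin{enumerate}
\item[(i)] If $i$ owns a label in $\cL$, then $\|P\chi_\cL u\|\le\eta$.
\item[(ii)] In all cases, $|\av{\chi_\cL\Theta_{W_i}}_u|\le\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
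We have $\chi_\cL=(-1)^{V\cdot\bar y}$, where $V=\bigoplus_{\alpha\in\cL}\sE_\kappa(x,R^\alpha)$. After at most $w$ announced bits, $X$ has entropy at least $k_1-4w$. This is at least $\kappa+w$, and at least $m+\kappa+w$ in variant A. Likewise, $Y$ has entropy at least $8w$, and at least $m+8w$ in variant B. These bounds justify every pass below.

(i) Apply Lemma~\ref{lem:schedule} to a label $\alpha\in\cL$ owned by $i$ and to the rest of $\cL$. The sum of the other terms of $V$ is then a string $\Phi$ of Alice. Passing from $R^\alpha$ to $V=\sE_\kappa(x,R^\alpha)\oplus\Phi$ makes $V$ an $\eta/5$-secret of Alice. The whole conversation is an isometry
\[
 \Xi=\sum_\tau E_\tau\otimes F_\tau\otimes\ket\tau\ket\tau
\]
with at most $2^w$ terms. Here $E_\tau$ and $F_\tau$ project onto the values of $x$ and $y$ that are consistent with the transcript $\tau$.

By Lemma~\ref{lem:rules}(ii), $\Xi u$ is within $\eta/5$ of a vector $u'$ whose conditional operators for $V$ are bounded by some $\sigma$ with $\tr\sigma\le2^{-\kappa}$. Let $\tilde\chi=(-1)^{V\cdot\bar y}$, with $V$ computed from Alice's transcript. Then $\chi_\cL=\Xi^*\tilde\chi\,\Xi$, and so
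\begin{equation}\label{eq:split}
 \|P\chi_\cL u\|\le\frac\eta5+\|P\,\Xi^*\tilde\chi u'\|\le\frac\eta5+\sum_\tau\|PF_\tau\tilde\chi u'\| .
\end{equation}
For $z\in\{0,1\}^\kappa$, write $O_z=(-1)^{z\cdot\bar y}$. Orthogonality of characters gives
\[
 \sum_zO_zPO_z=2^\kappa\sum_{z'}\ind{\bar y=z'}\,P\,\ind{\bar y=z'} .
\]
The last sum is block-diagonal. By \eqref{eq:P}, each block has norm
\[
 \|P\,\ind{\bar y=z'}P\|\le2^{n_2-\kappa}\,2^{w-k_2}=2^{-4w}.
\]
Therefore
\[
 \|PF_\tau\tilde\chi u'\|^2\le\sum_z\tr[\sigma F_\tau O_zPO_zF_\tau]\le2^{-4w},
\]
and \eqref{eq:split} is at most $\eta/5+2^{-w}\le\eta$.

(ii) Apply Lemma~\ref{lem:schedule} to the output label $(i)$, with $\cL$ as the other labels. Alice announces $V$, which costs her $\kappa$ bits of entropy. We pass from $R^{(i)}$ to $G_i$, and Bob announces the bit $V\cdot\bar y$. We then pass to $W_i$, in two steps in variant A and in one step in variant B. Apart from $V$, at most $w$ bits have been announced.

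Now $W_i$ is an $\eta/5$-secret with respect to the observer, who knows $\chi_\cL$ from the transcript. The claim follows from \eqref{eq:bures}, applied to the observable $\sum_z|z\rangle\langle z|\otimes\chi_\cL\Lambda_z$ of norm at most one.
\end{proof}

Part (i) bounds $\langle u'|\chi_\cL|u\rangle$ for every $u'$ in the range of $P$, even if no seed is good in $u'$. This is what controls the interference between good and bad components.

\begin{corollary}\label{cor:avg}
Let $u\in\cV(k_1-3w)$ be good for all $i\in I$. Let $f$ be a function of fewer than $t$ votes, and let $\bar f$ be obtained by averaging $f$ uniformly over some of the votes whose owners lie in $I$. Then
\[
 \|P(f-\bar f)u\|\le2^t\eta\|f\|_\infty\quad\text{and}\quad|\av{f\Theta_{W_i}}_u|\le2^t\eta\|f\|_\infty\quad\text{for all }i\in I .
\]
\end{corollary}
\begin{proof}
The Fourier expansion of $f$ has at most $2^t$ characters $\chi_\cL$, with coefficients bounded by $\|f\|_\infty$. Each character of $f-\bar f$ contains one of the averaged votes. Apply Proposition~\ref{prop:key} term by term.
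\end{proof}

\section{Extracting by election}\label{sec:elect}

Let $q$ be the largest integer in $[0,D]$ with $D(1-q/D)^D\ge\nu_0$, and put
\[
 p=q/D,\qquad \pi=(1-p)^D,\qquad \nu=D\pi .
\]
Since $D\ge1/\delta$, we have $1\le q\le\ln D\le s$. Increasing $q$ by one divides $\pi$ by $(1+\frac1{D-q-1})^D\le4$. Hence
\begin{equation}\label{eq:nu}
 \nu_0\le\nu\le4\nu_0,\qquad \pi\ge2^{-s},\qquad 1\le pD\le s .
\end{equation}

\begin{definition}[The extractor]\label{def:ext}
For $b,c\in[D]$, read the $s$ bits $Z^{(b,c,e,1)}\oplus Z^{(b,c,e,2)}$, $e\in[s]$, as an integer in $\{0,\dots,D-1\}$. Voter $c$ \emph{vetoes} candidate $b$ if this integer is less than $q$. A candidate \emph{survives} if nobody vetoes it. The output $\Ext(x,y)$ is $W_{b^*}$, where $b^*$ is the smallest survivor, and it is $0^m$ if there is none.
\end{definition}

For $J\subseteq[D]$, let $U_J$ be the indicator that all members of $J$ survive. With uniform independent votes, it would have mean $\pi^{|J|}$. Each veto combines votes owned by the candidate with votes owned by the voter. We use the former in Lemma~\ref{lem:good} and the latter in Lemma~\ref{lem:sieve}.

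We first show that a small change to the vector makes a random set of seeds good. The smoothing operator is that of Datta and Renner \cite{DR}.

\begin{lemma}\label{lem:sample}
Let $u\in\cV(k_1-2w)$ and $j\le2rs$. For each $j$-element set $I\subseteq[D]$, there is a vector $u_I\in\cV(k_1-3w)$ that is good for all $i\in I$, such that
\[
 H_X(u_I)\ge H_X(u)-jd\quad\text{and}\quad\E_I\|u-u_I\|^2\le\delta .
\]
\end{lemma}
\begin{proof}
Draw $j$ indices independently. Given $B$ and the earlier outputs of $\mathrm{Samp}$, the entropy of $X$ is at least $k_1-2w-jd\ge k_1/2$. By the triangle inequality, the $j$ outputs are jointly uniform given $B$, up to an average trace-norm error $j\delta/n\le\delta$. The indices are distinct with probability at least $1/2$. So $X_I=(X_i)_{i\in I}$ satisfies
\begin{equation}\label{eq:joint}
 \E_I\,\tfrac12\|\rho_{X_IB}-\omega\otimes\rho_B\|_1\le\delta .
\end{equation}

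Fix $I$, and let $\rho_z$ be the conditional operators for $X_I$. Put $\sigma=2^{-jd}\rho_B$, and let $\Delta_z$ be the positive part of $\rho_z-\sigma$. With inverses taken on the support, define
\[
 K_z=\sigma^{1/2}(\sigma+\Delta_z)^{-1/2},\qquad u_I=\sum_z\bigl(\ind{X_I=z}\otimes K_z\bigr)u .
\]
Each $K_z$ is a contraction whose range lies in that of $P$. Since $\rho_z\le\sigma+\Delta_z$, we have $K_z\rho_zK_z^*\le\sigma$. Summing over the other coordinates of $z$ shows that $u_I$ is good for each $i\in I$.

If $\tau$ bounds the conditional operators for $X$ in $u$, then $\sum_zK_z\tau K_z^*$ bounds those in $u_I$. The entropy loss is thus at most $jd\le w$. Finally,
\[
 \|u-u_I\|^2=\sum_z\tr[(\mathbf 1-K_z)\rho_z(\mathbf 1-K_z)^*]
 \le\sum_z\|(\sigma+\Delta_z)^{1/2}-\sigma^{1/2}\|_2^2\le\sum_z\tr\Delta_z ,
\]
where the last step uses $(\sigma+\Delta_z)^{1/2}\ge\sigma^{1/2}$. The right side is the quantity averaged in \eqref{eq:joint}.
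\end{proof}

\begin{lemma}\label{lem:good}
Let $1\le|J|=j\le r$, and let $u\in\cV(k_1-3w)$ be good for all $b\in J$. Then
\[
 \bigl|\av{U_J}_u-\pi^j\|u\|^2\bigr|\le\delta\pi^j\quad\text{and}\quad|\av{U_J\Theta_{W_b}}_u|\le\delta\pi^j\quad\text{for all }b\in J .
\]
\end{lemma}
\begin{proof}
Let $M$ be the number of vetoes against members of $J$, so that $U_J=\ind{M=0}$. Put $l=8rs$. For $i\le l$, the function $\binom Mi$ is a sum of $\binom{jD}i$ products of $i$ veto indicators. Each product depends on at most $2ls<t$ votes. Its average over the votes $Z^{(b,c,e,1)}$, whose owners lie in $J$, is $p^i$.

There are at most $(l+1)D^{2l}\le2^{2t}$ such products in total. Corollary~\ref{cor:avg} therefore gives
\[
 \sum_{i\le l}\Bigl|\av{\tbinom Mi}_u-\tbinom{jD}ip^i\|u\|^2\Bigr|\le2^{-t},\qquad
 \sum_{i\le l}\bigl|\av{\tbinom Mi\Theta_{W_b}}_u\bigr|\le2^{-t}.
\]
By \eqref{eq:nu}, $\binom{jD}lp^l\le(rs)^l/l!\le2^{-12rs}$. Apply \eqref{eq:bonf} to $M$, and also to a binomial variable with parameters $jD$ and $p$, which vanishes with probability $\pi^j$. It follows that both quantities in the lemma are at most $2\cdot2^{-12rs}+2^{-t}$. This is at most $\delta\pi^j$, since $\delta\ge2^{-s}$ and $\pi^j\ge2^{-rs}$.
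\end{proof}

The next bound makes no assumption about which seeds are good. Its proof is a second-moment argument in the style of the Selberg sieve, repeated on the part of the vector that smoothing removes.

\begin{lemma}\label{lem:sieve}
Let $1\le|J|=j\le r$. Every $u\in\cV(k_1-w)$ satisfies $\|U_Ju\|\le7\sqrt{rs\,\pi^j}$.
\end{lemma}
\begin{proof}
Let $p'=1-(1-p)^j$, so that $(1-p')^D=\pi^j$ and $Dp'\le rs$. A binomial variable with parameters $D$ and $p'$ is at most $2rs$ with probability at least $1/2$. It therefore takes some value $l\le2rs$ with probability at least $1/(6rs)$. For this $l$,
\begin{equation}\label{eq:mode}
 \binom Dl^{-1}\Bigl(\frac{1-p'}{p'}\Bigr)^l\le6rs\,\pi^j .
\end{equation}

Let $\phi_c=1$ if voter $c$ vetoes no member of $J$, and let $\phi_c=-(1-p')/p'$ otherwise. Then $|\phi_c|\le D$. When averaged over the votes $Z^{(b,c,e,2)}$, which $c$ owns, $\phi_c$ has mean $0$ and mean square $(1-p')/p'$. Different voters use disjoint sets of labels. For an $l$-element set $I$, write $\phi_I=\prod_{c\in I}\phi_c$. A product $\phi_I\phi_{I'}$ depends on at most $4ljs<t$ votes and is bounded by $D^{2l}\le2^t$.

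Take any $u\in\cV(k_1-2w)$, with the vectors $u_I$ of Lemma~\ref{lem:sample}. We apply Corollary~\ref{cor:avg} to $u_I$ and use $Pu_{I'}=u_{I'}$. For $I\ne I'$, we average over the votes of one voter in $I\setminus I'$. For $I=I'$, we average over those of all voters in $I$. This gives
\[
 |\langle u_{I'}|\phi_{I'}\phi_I|u_I\rangle|\le\ind{I=I'}\Bigl(\frac{1-p'}{p'}\Bigr)^l+2^{-2t}.
\]
Since $2^{-2t}\le\pi^j$, inequality \eqref{eq:mode} yields $\|\E_I\phi_Iu_I\|\le3\sqrt{rs\,\pi^j}$. Moreover $U_J\phi_I=U_J$, so $U_J\E_Iu_I=U_J\E_I\phi_Iu_I$. Hence
\begin{equation}\label{eq:rec}
 \|U_Ju\|\le3\sqrt{rs\,\pi^j}+\tfrac12\|U_Ju'\|,\qquad\text{where }u'=2(u-\E_Iu_I).
\end{equation}
We have $Pu'=u'$ and $\|u'\|\le2\sqrt\delta\le1$. By \eqref{eq:seminorm}, $H_X(u')\ge H_X(u)-ld-4$.

Now start from $u\in\cV(k_1-w)$ and apply \eqref{eq:rec} $rs$ times. This is allowed because the total entropy loss is at most $rs(2rsd+4)\le w$. We obtain $\|U_Ju\|\le6\sqrt{rs\,\pi^j}+2^{-rs}$, and $2^{-rs}\le\sqrt{\pi^j}$.
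\end{proof}

\begin{proposition}\label{prop:hidden}
Assume \eqref{eq:standing}. In either variant, $\Ext(X,Y)$ is $\eps$-hidden from the observer in every vector $v$ with $\|v\|\le1$, $H_X(v)\ge k_1$ and $H_Y(v)\ge k_2$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:proj} with $\theta=\eps/4$ provides a projector $P$ that satisfies \eqref{eq:P}. Replacing $v$ by $Pv$ changes $\av{\Theta_\Ext}_v$ by at most $\eps/2$ and does not decrease $H_X$. It therefore suffices to prove $|\av{\Theta_\Ext}_v|\le\eps/2$ for $v\in\cV(k_1)$.

\emph{Random sets of candidates.} Fix $1\le j\le r$, and take the vectors $v_J$ of Lemma~\ref{lem:sample} for $|J|=j$. Put $\theta_J=\|v-v_J\|+\sqrt\delta$, so that $\E_J\theta_J\le2\sqrt\delta$. By \eqref{eq:seminorm},
\[
 H_X\bigl((v-v_J)/\theta_J\bigr)\ge k_1-rd-2-\log(1/\delta)\ge k_1-w .
\]
Thus Lemma~\ref{lem:sieve} applies to $v$, to $v_J$ and to $(v-v_J)/\theta_J$. For every contraction $O$ that commutes with $U_J$, it gives
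\[
 |\av{U_JO}_v-\av{U_JO}_{v_J}|\le\|U_J(v-v_J)\|\,\bigl(\|U_Jv\|+\|U_Jv_J\|\bigr)\le98rs\,\pi^j\theta_J .
\]
We also have $|\|v\|^2-\|v_J\|^2|\le2\theta_J$. Put $\vartheta=201rs\sqrt\delta$. Together with Lemma~\ref{lem:good} for $v_J$, these bounds show that
\begin{equation}\label{eq:moments}
 \E_J\bigl|\av{U_J}_v-\pi^j\|v\|^2\bigr|\le\vartheta\pi^j,\qquad
 \E_J\bigl|\av{U_J\Theta_{W_{\max J}}}_v\bigr|\le\vartheta\pi^j .
\end{equation}

\emph{The smallest survivor.} Apply \eqref{eq:bonf} to the number of survivors below $b$, and multiply by $U_{\{b\}}$. This gives
\[
 \Bigl|\ind{b^*=b}-\sum_{\max J=b,\ |J|<r}(-1)^{|J|-1}U_J\Bigr|\le\sum_{\max J=b,\ |J|=r}U_J .
\]
Using \eqref{eq:moments} and $\binom Dj\pi^j\le\nu^j/j!$, we conclude that
\[
 \Bigl|\sum_b\av{\ind{b^*=b}\Theta_{W_b}}_v\Bigr|\le\vartheta\mathrm e^\nu+\frac{\nu^r}{r!}.
\]

\emph{No survivor.} Apply \eqref{eq:bonf} to the total number of survivors, and to a binomial variable with parameters $D$ and $\pi$. By \eqref{eq:moments},
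\[
 \av{\ind{\text{no survivor}}}_v\le(1-\pi)^D+\frac{2\nu^r}{r!}+\vartheta\mathrm e^\nu .
\]

The sum of the last two bounds is an upper bound on $|\av{\Theta_\Ext}_v|$. Since $r\ge8\nu$, both $(1-\pi)^D$ and $\nu^r/r!\le(\mathrm e/8)^r$ are at most $\mathrm e^{-\nu_0}\le\eps/16$. By \eqref{eq:nu}, $\mathrm e^\nu\le2^{22}\eps^{-4}$. With $rs\le n$, this gives $2\vartheta\mathrm e^\nu\le2^{31}\eps^{46}\le\eps/4$. The total is at most $\eps/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$ with the following property. Let $k_1\le n_1$, $k_2\le n_2$ and $m$ be positive integers, let $0<\eps\le1/2$, and put
\[
 n=\max(n_1,n_2),\qquad\lambda=\lceil C\log^{37}(n/\eps)\rceil .
\]
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $k_1+k_2\ge n_1+\lambda$ and $m\le k_1-\lambda$;
\item[(b)] $k_2\ge\lambda$ and $m\le k_1+k_2-n_2-\lambda$.
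\end{enumerate}
Then there is a $(k_1,k_2,\eps)$ two-process extractor $\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$, strong in $Y$, that is computable in time $2^{O(\log^3(n/\eps))}$.

The time can be reduced to $\mathrm{poly}(n)$ if $\eps\ge n^{-O(1)}$ and, in addition, $k_2\ge n^{\Omega(1)}$ in case (a) or $k_1\ge n^{\Omega(1)}$ in case (b).
\end{theorem}
\begin{proof}
Choose $C$ such that $\lambda\ge10w$. In case (b), apply Proposition~\ref{prop:hidden} in variant A. In case (a), exchange the names of the two parties and their strings, and apply it in variant B. In both cases the observer is the holder of the original string $Y$, so Lemma~\ref{lem:reduce} proves security.

There are $O(sD^2)$ labels, and each needs $O(a)$ seeded extractions. The integer $q$ can be found by exact arithmetic in time $\mathrm{poly}(D)$. The total time is $\mathrm{poly}(n,D)=2^{O(\log^3(n/\eps))}$.

Under the additional assumptions and for large $n$, take $\mathrm{Samp}$ from Lemma~\ref{lem:trev}(ii) and truncate its output to $d=\mathrm{polylog}(n)$ bits. We may then choose $s=O(\log n)$ with $s\ge\log(1/\delta)$. The proof is unchanged, the inequality $10w\le\lambda$ still holds, and $D=\mathrm{poly}(n)$.
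\end{proof}

\begin{remark}[Tightness of Theorem~\ref{thm:main}]
Let $X$ be uniform on $2^{k_1}$ strings and independent of $Y$. Given $Y$, the output takes at most $2^{k_1}$ values, so every strong extractor with $\eps\le1/2$ has $m\le k_1+1$. Case (a) is therefore optimal up to $\lambda+1$ bits. Case (b) is optimal to first order when $n_2+\lambda=o(k_1)$. We have not tried to optimize the exponent $37$.
\end{remark}

\section{Relation to prior work}\label{sec:prior}

\subsection{Classical two-source extractors}

For independent classical sources of equal length, polylogarithmic entropy suffices \cite{CZ}, and for constant error even logarithmic entropy does \cite{Li23}. Negligible error has recently been achieved for entropy $n^{1-\Omega(1)}$ \cite{DG}, and exponentially small error with nearly optimal output for every constant rate \cite{Li26}. These results do not address entanglement between the sources.

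The sequence of sampling, breaking correlations and voting that we use is due to \cite{CZ}. The veto rule is a biased version of the tribes function of Ben-Or and Linial \cite{BL}, and it resembles Feige's lightest-bin election \cite{Feige}.

\subsection{Product, Markov and general entangled adversary models}

Quantum side information about two sources was studied in \cite{KK,CLW,APS,MSF}. Extractors for low entropy rates are known in these models \cite{CLW,APS}. However, the sources there are independent, or independent conditioned on the side information. The two-process model does not assume this; see \cite[Section 7]{SFR} for a comparison.

\subsection{Quantum measurement adversaries}

The closest work besides \cite{SFR} concerns quantum measurement adversaries and purified states. Aggarwal, Boddu, Jain and Obremski \cite{ABJO} proved that inner products, and more generally pairwise independent functions, are secure against such adversaries with parameters matching the classical ones. Boddu, Jain and Kapshikar \cite{BJK} related that model to configurations with $k_1+k_2>n$. They also constructed non-malleable extractors, both for uniform seeds and for two sources of rate $1-o(1)$. To our knowledge, no earlier extractor in these models or in that of \cite{SFR} allows both rates to be below $1/2$.

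Lemmas~\ref{lem:rules} and~\ref{lem:schedule} adapt the method of \cite{BJK}. The observation behind Proposition~\ref{prop:key}(i), that an inner-product phase reveals one party's input to the other, goes back to Cleve et al.\ \cite{CDNT}. The new steps are to use it to suppress interference between good and bad seeds, and to analyse the election without conditioning on a set of good seeds.

\section{Application: quantum SV sources of arbitrary bias}\label{sec:dira}

A quantum Santha--Vazirani (SV) source with bias $\mu$ \cite[Definition 8.1]{SFR} is a sequence of instruments acting on a memory. On every input, each instrument emits a bit whose min-entropy given any reference system is at least $h_\mu=-\log(\frac12+\mu)$.

\begin{corollary}\label{cor:sv}
Let $0\le\mu<1/2$ and $0<\eps\le1/2$. Put $\lambda=\lceil C\log^{37}(n_1/\eps)\rceil$ and $n_2=\lceil\lambda/h_\mu\rceil$, and let $k_1$ be an integer with $n_2<k_1\le n_1$. There is a function $\Ext$ with $k_1-n_2$ output bits and the following property.

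Let $X$ have $n_1$ bits and smooth min-entropy $H_{\min}^{\eps'}(X|RE)\ge k_1$, with smoothing in purified distance. Let $Y$ consist of $n_2$ bits from a quantum SV source with bias $\mu$ and initial memory $R$. Then $\Ext(X,Y)$ is within trace distance $\eps+2\eps'$ of uniform, given $Y$, $E$ and the final memory.
\end{corollary}
\begin{proof}
We use two results of \cite{SFR}. By their Lemma 8.4, $Y$ has min-entropy at least $n_2h_\mu\ge\lambda$ given any reference system, on every input. By their Lemma B.1, a strong two-process extractor also applies to a cq state with $H_{\min}(X|B)\ge k_1$, together with an instrument on $B$ whose output has entropy at least $k_2$ given a purification of $B$.

Take $B=RE$ and use Theorem~\ref{thm:main}(b) with $k_2=\lambda$. This proves the claim for $\eps'=0$. In general, apply it to a cq state attaining the smooth entropy and use the triangle inequality twice.
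\end{proof}

In the randomness amplification scheme sketched in \cite[Section 8]{SFR}, an $N$-round Bell test certifies smooth entropy $hN-O(\sqrt N)$ for some $h>0$. The extraction step there requires $h+2h_\mu>2$, which limits the bias. Corollary~\ref{cor:sv} removes this condition. For all constants $h>0$ and $\mu<1/2$ and inverse-polynomial $\eps$, it extracts $hN-O(\sqrt N)$ bits in polynomial time, using only $\mathrm{polylog}(N)$ further SV bits. This concerns the extraction step alone. We take the entropy bound from the Bell test as given and do not prove the security of a complete protocol.

\section{Conclusions and outlook}\label{sec:concl}

Up to polylogarithmic terms, two causally independent processes yield uniform randomness once each produces some entropy and together they produce more than the length of the shorter string. For strings of equal length, the same condition lets us extract nearly all the entropy of one string while the other is published. Three questions remain.
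\begin{enumerate}
\item Can both rates be below $1/2$ when $n_1=n_2$? Our proof needs one source to supply a uniform string as long as the entropy deficiency of the other. By Remark~\ref{rem:rank}, any solution must have large approximate rank.
\item Can the parameters of Theorem~\ref{thm:main} be reached with negligible error in polynomial time?
\item Can $\lambda$ be reduced to $O(\log(n/\eps))$, and can the loss $n_2-k_2$ in case (b) be avoided?
\end{enumerate}

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We produce the output in blocks. When $m'$ bits remain, the next block has $\lceil m'/2\rceil$ bits, so there are at most $1+\log n$ blocks. Each block is extracted from $G$ by Lemma~\ref{lem:trev}(i), with a fresh seed and error $\zeta=\xi^2/(1+\log n)$. Choose $d=O(\log^2(n/\xi)\log^2n)$ to be at least the total seed length, and at least one more than the entropy loss in that lemma.

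Fix the earlier seeds. Add to $B$ the earlier blocks of $\sE_m(G,z)\oplus\Phi$ and the current block of $\Phi$. These are $m-m'+\lceil m'/2\rceil$ classical bits, so $G$ retains entropy at least $\lceil m'/2\rceil+d-1$. On average over its seed, the current block of $\sE_m(G,z)$ is therefore uniform given this side information, up to trace-norm error $\zeta$. The same holds after adding the current block of $\Phi$, which is part of the side information. Summing the errors over the blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Write $v=\sum_{i,j}M_{ji}\ket i_A\ket j_B$. Then $\rho_B=MM^*$, and Alice's conditional operator for $y$ is the transpose of $M^*\ind{Y=y}M$. By \eqref{eq:hmin}, there is an operator $\sigma$ with $\tr\sigma\le2^{-k}$ and $M^*\ind{Y=y}M\le\sigma$ for all $y$.

Let $M^+$ be the Moore--Penrose inverse of $M$. Put $\Pi=MM^+$ and $\Gamma=(M^+)^*\sigma M^+$. Then $\Gamma$ is supported on the range of $\Pi$, and
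\[
 \Pi\,\ind{Y=y}\,\Pi\le\Gamma,\qquad\tr[\rho_B\Gamma]=\tr[M^+M\sigma]\le2^{-k}.
\]
Let $P\le\Pi$ project onto the span of those eigenvectors of $\Gamma$ in the range of $\Pi$ whose eigenvalues are at most $2^{-k}/\theta^2$. The first inequality gives $\|P\,\ind{Y=y}P\|\le2^{-k}/\theta^2$. The second, together with Markov's inequality, gives $\|v-Pv\|^2=\tr[\rho_B(\Pi-P)]\le\theta^2$.
\end{proof}

\end{document}
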